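\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ru}{\rho_{\rm up}}
\newcommand{\rd}{\rho_{\rm down}}
\newcommand{\bu}{\beta_{\rm up}}
\newcommand{\bd}{\beta_{\rm down}}

\begin{document}
\title{An Exact Threshold for Removing the Server Bottleneck in Hierarchical Multi-task Learning with Linear Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a hierarchical multi-task learning (MTL) system in which $K$ users reach a server through a layer of relays, and each user needs its own linear combination of all local updates. When every relay covers a small fraction of the users, existing schemes pass about $K$ model vectors through the server in each direction. We determine what the users must pay to reduce this traffic to $o(K)$ for every update matrix. Let an average user upload $\ru$ and download $\rd$ model vectors, summed over its links, with encoders that do not depend on the matrix. Over any fixed finite field, for long vectors and for well-spread networks of growing connectivity, the server traffic can be made $o(K)$ if and only if
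\[
1/\ru+1/\rd\le 1 .
\]
These networks include sparse combination networks and suitable random networks with as few users as relays. If a random fraction $\tau$ of the relays may learn only a vanishing part of the data, and a random fraction $\sigma$ of failed download links may destroy only a vanishing part of the models, the right side becomes $1-\tau-\sigma$. The scheme is linear and is built from multiplicity codes. The converse allows nonlinear schemes and arbitrary topologies. When a user's broadcast to its relays is counted once, as in earlier work, $o(K)$ server traffic is achievable on these networks with no extra load on the users.
\end{abstract}

\section{Introduction}
In distributed multi-task learning (MTL), $K$ users train related but different models \cite{mocha,fedu}. At each iteration every user produces an intermediate value (IV), and the new model of each user depends on all $K$ IVs. In single-task learning, relays between the users and the server can add the IVs on the way up and repeat one model on the way down. MTL has $K$ different inputs and $K$ different outputs, so this aggregation is unavailable, and the server links become a bottleneck.

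Hu, Li, Cheng and Wu \cite{hu} proposed to code over the side information that arises when each user is connected to several relays. On a combination network with $H$ relays and $r$ relays per user, they obtained the relay--server uplink and downlink loads
\begin{equation}\label{eq:hu}
\Big(\frac{K(H-r)}{H-1},\ K-\frac{rK}{H}\Big).
\end{equation}
They proved these loads optimal when every relay must recover every IV. Both are $(1-o(1))K$ when $r\ll H$, so in a large network the bottleneck remains. However, the global update of several standard MTL algorithms is linear, and then there is no evident need for a relay to recover the IVs. This raises the question behind \cite{hu}: can a layer of relays remove the bottleneck, and at what cost to the users?

We answer this question for linear updates over a fixed finite field, with IVs as long as the scheme requires. The contributions are as follows.
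\begin{itemize}
\item We give a linear scheme that serves every update matrix in one round (Theorem~\ref{thm:upper}). Let $\ru$ and $\rd$ be the per-user upload and download loads, summed over links. If $1/\ru+1/\rd<1$, both server loads on a combination network are $O(K/\min\{r,\sqrt H\})$. The scheme applies to any topology with sufficient connectivity, with a penalty that measures how unevenly the users are spread.

\item We prove a lower bound for every topology and every scheme, linear or not, whose user encoders do not depend on the update matrix (Theorem~\ref{thm:lower}). If $1/\ru+1/\rd>1$ and each relay covers $o(K)$ users, some update forces both server loads to be $\Omega(K)$.

\item The two bounds meet on all well-spread networks (Definition~\ref{def:spread}), and they also cover curious relays and straggling download links. The exact condition is
\begin{equation}\label{eq:law}
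\frac1\ru+\frac1\rd\le 1-\tau-\sigma
\end{equation}
(Theorem~\ref{thm:main}). Here $\tau$ is the probability that a relay is curious, $\sigma$ is the probability that a download link fails, and the normalized leakage and loss must tend to zero. For $\tau=\sigma=0$ and equal loads, the threshold is two model vectors per user in each direction.

\item With the accounting of \cite{hu}, where a user's broadcast is counted once, we keep both user--relay loads equal to $K$ and reduce both server loads to $o(K)$ on well-spread networks (Corollary~\ref{cor:hu}).
\end{itemize}

\emph{Related Works:} Cheng, Wang, Zhang and Wu \cite{cheng} attain the lower bounds of \cite{hu} for a class of heterogeneous placements. They also require full recovery, which suits nonlinear updates but keeps the loads near $K$ in our regime. Coded distributed computing \cite{cdc} and its multi-access version \cite{madc} obtain large gains when each demanded value is already held by some nodes. Here a demanded value may involve all users. Yao and Jafar \cite{yao} determine the broadcast cost of generic linear demands with generic side information, for a server that already holds the data. Our side information is constrained by the topology, the demands are arbitrary, and the server starts with nothing. Tradeoffs between user--relay and relay--server loads, with loads counted per link, were studied for gradient aggregation in \cite{prakash,sasidharan}. Secure hierarchical computation is studied in \cite{zhang}. In these three works the server is the only receiver.

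Our scheme uses packed secret sharing \cite{fy}, multiplication of polynomial shares \cite{bgw}, and transposition of linear algorithms \cite{tellegen}. Its main step converts shares held by a user's own relays into shares held by relays that need not hear that user. Conversion without communication among fixed parties was introduced in \cite{cdi}, and resharing between committees with constant overhead per secret appears in \cite{dmm}. We need vanishing overhead. We obtain it from the multiplicity codes of Kopparty, Saraf and Yekhanin \cite{ksy} and their restrictions to lines; see \cite{kst} for related low-degree characterizations. The converse combines the copy construction of Zhang and Yeung \cite{zy}, a conditioning argument of the kind used in \cite{rt}, and the telescoping used in multilevel diversity coding \cite{yz}.

Section~\ref{sec:model} defines the problem and Section~\ref{sec:example} gives an example. Section~\ref{sec:scheme} presents the scheme and the theorems, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

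\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Entropy $\Ent$ and mutual information $\I$ are measured in field symbols.

\section{System Model and Problem Definition}\label{sec:model}
\subsection{Preliminary: Linear Global Updates}
Fix a finite field $\F$. User $k\in[K]$, where $K\ge2$, holds an IV $\mathbf v_k\in\F^V$ and wants
\begin{equation}\label{eq:update}
\mathbf w_k=\sum_{j=1}^K A_{kj}\mathbf v_j ,
\end{equation}
where $\mathbf A\in\F^{K\times K}$ is the update matrix. The IVs are independent and uniform, and a scheme may choose the length $V$.

Over the reals, the server step of FedU \cite{fedu} has the form \eqref{eq:update}. So does that of MOCHA \cite{mocha} with a quadratic regularizer and a fixed task correlation matrix. We work over finite fields throughout. Integer updates of bounded word length can be handled modulo one or several primes.

\subsection{System Model}
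\subsubsection{Network Topology}
There are $H$ relays. Relay $i$ is connected to the server and to the users in $\cN_i\subseteq[K]$. User $k$ is connected to the relays in $\cR_k=\{i:k\in\cN_i\}$, and $r_k=|\cR_k|$. For $q\le\min_k r_k$, define
\[
\mu=\max_{i}\frac{|\cN_i|}{K},\qquad
\kappa_q=\max_{\cQ\subseteq[H],\,|\cQ|=q}\ \frac{\binom Hq}{K}\sum_{k:\,\cQ\subseteq\cR_k}\binom{r_k}{q}^{-1}.
\]
If we pick a random user and then $q$ of its relays at random, $\kappa_q\ge1$ is the largest ratio of the resulting distribution to the uniform one.

\begin{Definition}[Well-Spread Networks]\label{def:spread}
A sequence of topologies is \emph{well spread} if $\mu\to0$, $\min_kr_k\to\infty$, and there is a constant $\kappa$ with $\limsup\kappa_q\le\kappa$ for every fixed $q$.
\end{Definition}

\begin{Example}
In a combination network, every $r$-set of relays is the neighborhood of equally many users. Then $\kappa_q=1$ and $\mu=r/H$. These networks are well spread when $r\to\infty$ and $r/H\to0$.

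Far fewer users also suffice. Let $K=H$, and let each user independently choose $r=\lceil H/\log H\rceil$ random relays. The number of users connected to all relays of a given $q$-set is binomial with mean $K\binom rq/\binom Hq=H^{1-o(1)}$. By the Chernoff and union bounds, almost surely $\limsup\kappa_q\le2$ for each $q$. Since $\mu=\kappa_1r/H$, this sequence is almost surely well spread.
\end{Example}

\subsubsection{Communication Model}
The state $\Theta_k$ of user $k$ consists of $\mathbf v_k$ and private randomness. The states are mutually independent, so there are no shared keys. A scheme must work for every $\mathbf A$.

\textbf{Uplink Communication:} User $k$ sends to each relay $i\in\cR_k$ a function $U_{k,i}$ of $\Theta_k$. These functions do not depend on $\mathbf A$, but all other functions below may. Relay $i$ sends to the server a function $X_i$ of the messages it received.

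\textbf{Downlink Communication:} The server broadcasts to the relays a function $X_0$ of $(X_1,\dots,X_H)$. Relay $i$ sends to each user $k\in\cN_i$ a function $Y_{k,i}$ of $X_0$ and $(U_{j,i})_{j\in\cN_i}$. User $k$ must recover $\mathbf w_k$ without error from $\Theta_k$ and $(Y_{k,i})_{i\in\cR_k}$.

\begin{Definition}[Communication Loads]
Let $|\cdot|$ denote the length of a message in field symbols. The loads per user are the maxima over $\mathbf A$ of
\[
\ru=\frac{\sum_{k,i}|U_{k,i}|}{KV},\quad
\bu=\frac{\sum_{i=1}^H|X_i|}{KV},\quad
\bd=\frac{|X_0|}{KV},\quad
\rd=\frac{\sum_{k,i}|Y_{k,i}|}{KV}.
\]
\end{Definition}
The relay--server loads of \cite{hu} are $K\bu$ and $K\bd$. Uncoded forwarding through the server makes all four loads equal to $1$.

\subsubsection{Privacy and Stragglers}
For $\cS\subseteq[H]$, write $U_{k,\cS}=(U_{k,i})_{i\in\cS\cap\cR_k}$ and $U_\cS=(U_{k,\cS})_{k\in[K]}$, and define $Y_{k,\cS}$ likewise. Give the relays independent uniform labels in $[0,1]$, and let $\cS_x$ be the set of relays with label at most $x$. The symbol $\E$ denotes the average over the labels. Fix $\tau,\sigma\ge0$ with $\tau+\sigma<1$.

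\begin{Definition}[Leakage and Loss]
The leakage and the loss are
\[
\lambda_\tau=\frac{\E\,\I(\mathbf v_1,\dots,\mathbf v_K;U_{\cS_\tau})}{KV},\qquad
\eta_\sigma=\max_{\mathbf A}\frac{\sum_k\E\,\Ent(\mathbf w_k\mid\Theta_k,Y_{k,\cS_{1-\sigma}})}{KV}.
\]
\end{Definition}
If the relays in $\cS_\tau$ collude with the server, their whole view reveals on average a fraction of the data between $\lambda_\tau$ and $\lambda_\tau+\bu$. The loss is the average uncertainty per model symbol when each download link fails with probability $\sigma$. Every scheme has $\lambda_0=\eta_0=0$.

\begin{Definition}[Sufficient Load Pairs]
For a sequence of topologies, a pair $(\rho_1,\rho_2)$ of positive numbers is \emph{$(\tau,\sigma)$-sufficient} if there are schemes with $\limsup\ru\le\rho_1$, $\limsup\rd\le\rho_2$, and $\bu,\bd,\lambda_\tau,\eta_\sigma\to0$.
\end{Definition}

\section{A Motivating Example}\label{sec:example}
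Let $K=H=3$ and $V=1$, and connect user $k$ to the two relays other than $k$. Take distinct nonzero $z_1,z_2,z_3\in\F$, and coefficients $c_i$ with $P(0)=\sum_ic_iP(z_i)$ for all polynomials $P$ of degree at most $2$. Put
\[
F_j(z)=v_j(1-z/z_j),\qquad F_k'(z)=1-z/z_k .
\]
User $j$ sends $F_j(z_i)$ to each relay $i\ne j$. Relay $j$ needs no message, because $F_j(z_j)=0$. The product $F_k'F_j$ has degree at most $2$ and constant term $v_j$, so
\[
w_k=\sum_{i=1}^3 c_iF_k'(z_i)\sum_{j=1}^3A_{kj}F_j(z_i).
\]
Relay $i$ can compute the $i$-th term, and the term $i=k$ is zero. Hence $\ru=\rd=2$ is achievable without the server.

In a large network, $F_j$ would need $H-r$ zeros, and this construction fails once $r\le H/2$. Indeed, any scheme that does not use the server has $\ru\ge1/\mu$; see \eqref{eq:overlap} below. We show that a little help from the server can replace the zeros. A user's upload will be turned into a polynomial whose degree is about a fraction $1/\ru$ of the number of evaluation points. The transposed procedure handles $F_k'$, with the fraction $1/\rd$. The product can be interpolated when these fractions add up to less than one, which explains \eqref{eq:law}.

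\section{The Proposed Coded Scheme}\label{sec:scheme}
Let $q$ be a power of the characteristic of $\F$. Choose integers $m,m',b\ge1$ and $g,g'\ge0$ such that
\begin{equation}\label{eq:par}
q\le\min_kr_k,\quad q^2\le H,\quad g\ge\tau q,\quad g'\ge\sigma q,\quad m+m'+g+g'+2b\le q-3 .
\end{equation}
Put $d=m+g+b-1$ and $d'=m'+g'+b-1$, so that $d+d'\le q-5$.

Grouping coordinates into symbols of an extension field preserves \eqref{eq:update} and all normalized quantities. We may therefore assume $\F\supseteq\F_{q^2}$. Let $\Xi=\F_{q^2}\setminus\F_q$, and fix distinct $\omega_1,\dots,\omega_q\in\Xi$.

\textbf{Planes and Packets:} A \emph{plane} is a copy of $\F_q^2$ together with a \emph{placement}, which assigns distinct relays to the $q^2$ lines $y=sx+c$ with $s,c\in\F_q$. The $q$ relays on the lines through a point form the \emph{committee} of that point. A \emph{packet} at a point $a$ is a list $f_{a,0},\dots,f_{a,b-1}$ of polynomials over $\F$ of degree at most $d-b$. The relay on the line of slope $s$ through $a$ is given the $b$ symbols $f_{a,e}(s)$.

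\begin{lemma}\label{lem:plane}
Let $1\le b\le d\le q$, and put a packet at every point of a plane. There is a polynomial $u\in\F[x,y]$ of total degree at most $dq+q-2$, depending linearly on the packets, such that
\begin{equation}\label{eq:jet}
u\big(a+z(1,\omega)\big)\equiv z^{d-b}\sum_{e=0}^{b-1}f_{a,e}(\omega)z^e\pmod{z^d}
\end{equation}
for all $a\in\F_q^2$ and $\omega\in\F$. Moreover, there is a linear protocol in which each relay of the plane sends $q-1$ symbols to the server, receives $q-1$ symbols, and then knows the restriction $u(z,sz+c)\in\F[z]$ of $u$ to its line.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:plane}.\end{IEEEproof}

Each relay of the plane holds $bq$ symbols, so it exchanges less than a fraction $1/b$ of that amount in each direction.

\textbf{Slots and Frames:} A \emph{slot} of a plane is a pair $(a,\omega_p)$ with $a\in\F_q^2$ and $p\in[m]$. Its polynomial is
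\begin{equation}\label{eq:F}
F(z)=z^{b-d}\,u\big(a+z(1,\omega_p)\big).
\end{equation}
By Lemma~\ref{lem:plane}, $F$ is a polynomial of degree at most $dq+q-2$, and its coefficient of $z^e$ is $f_{a,e}(\omega_p)$ for $e<b$.

Write $a=(a_1,a_2)$. The point $a+z(1,\omega_p)$ satisfies $y=sx+c$ exactly when $z\omega_p=sz+c'$, where $c'=c+sa_1-a_2$. For $z\in\Xi$, the elements $z$ and $1$ form a basis of $\F_{q^2}$ over $\F_q$. So this equation has a unique solution $(s,c')\in\F_q^2$, and $c'\neq0$ because $\omega_p\notin\F_q$. Conversely, each $(s,c')$ with $c'\ne0$ arises from $z=c'/(\omega_p-s)\in\Xi$. This is a bijection between $\Xi$ and the lines that miss $a$.

Call an injective map $\Xi\to[H]$ a \emph{frame}. Composing the bijection with the placement gives the frame $\psi$ of the slot. After the protocol of Lemma~\ref{lem:plane}, relay $\psi(z)$ knows $F(z)$ for each $z\in\Xi$. To combine the data of different users, we need their frames to agree almost everywhere.

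\begin{lemma}\label{lem:assign}
For every sufficiently divisible $n$ the following holds. Let $\phi_1,\dots,\phi_n$ list all frames equally often. There are $\kappa_qKn/(mq^2)$ planes, with at most one user designated as the owner of each point, such that:
\begin{enumerate}
\item each user $k$ owns $n/m$ points, and their committees lie in $\cR_k$;
\item the $n$ slots at these points can be numbered so that the frame of slot $t$ differs from $\phi_t$ at no more than $q$ elements of $\Xi$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:assign}.\end{IEEEproof}

Apply Lemma~\ref{lem:assign} to obtain the \emph{uplink planes}. Apply it again, with the same $n$ and $\phi_t$ and with $(m',d')$ in place of $(m,d)$ throughout, to obtain the \emph{downlink planes}. Unowned points carry the zero packet. Let $V=nb$, and index the coordinates of $\mathbf v_k$ and $\mathbf w_k$ by $(t,e)$ with $t\in[n]$ and $0\le e<b$.

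\textbf{Uplink Communication from the Users:} Suppose user $j$ owns the point $a$ of an uplink plane, and the slots at $a$ have numbers $t_1,\dots,t_m$. For each $e$, the user independently draws $f_{a,e}$ uniformly from the polynomials of degree less than $m+g$ that satisfy
\[
f_{a,e}(\omega_p)=v_j(t_p,e),\qquad p\in[m].
\]
It sends the values $f_{a,e}(s)$ to the committee of $a$. This gives $\ru=q/m$. Let $F_{j,t}$ be the polynomial \eqref{eq:F} of slot $t$ of user $j$. Its first $b$ coefficients are $v_j(t,0),\dots,v_j(t,b-1)$.

Let $\mathbf x$ collect all symbols sent by the users. Let $\mathbf p$ collect the coefficients of all line restrictions in all uplink planes. Group the entries of such vectors by relay, and call a matrix \emph{local} if it is block diagonal for this grouping. Lemma~\ref{lem:plane} says that
\begin{equation}\label{eq:p}
\mathbf p=(D+BCS)\mathbf x ,
\end{equation}
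where $D$, $B$ and $S$ are local, and $C$ is a square matrix with $q^2(q-1)$ rows per uplink plane.

\textbf{Communication Between the Relays and the Server:} For the purpose of defining the relay operations, consider arbitrary \emph{test packets} $(f'_{a,e})$ at the owned points of the downlink planes. Their polynomials have degree less than $m'+g'$. They define test vectors $\mathbf v'_k$ by
\[
v'_k(t_p,e)=f'_{a,b-1-e}(\omega_p),\qquad p\in[m'],
\]
where $k$ owns $a$ and $t_p$ is the number of the slot $(a,\omega_p)$. As above, they also define a vector $\mathbf x'$ of evaluations, slot polynomials $F'_{k,t}$, and line restrictions $\mathbf p'=(D'+B'C'S')\mathbf x'$. Test packets are never transmitted.

The coefficient of $z^{b-1}$ in $F'_{k,t}F_{j,t}$ is $\sum_ev'_k(t,e)v_j(t,e)$, and
\[
\deg(F'_{k,t}F_{j,t})\le(d+d'+2)q-4<q^2-3q .
\]
The frames of both slots agree with $\phi_t$ on a set $\Xi_{kjt}$ of at least $|\Xi|-2q=q^2-3q$ elements. By interpolation, there are constants $c_{kjt}(z)$, independent of the data, such that
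\[
\sum_k\langle\mathbf v'_k,\mathbf w_k\rangle
=\sum_{k,j,t}A_{kj}\sum_{z\in\Xi_{kjt}}c_{kjt}(z)\,F'_{k,t}(z)\,F_{j,t}(z).
\]
In each term, the two polynomial values are linear functions of the blocks of $\mathbf p'$ and $\mathbf p$ that belong to the same relay $\phi_t(z)$. The right side therefore equals $\mathbf p'^TM\mathbf p$ for a local matrix $M$ that depends on $\mathbf A$. Define
\[
\mathbf y=(D'+B'C'S')^TM(D+BCS)\mathbf x .
\]
Then, for every choice of test packets,
\begin{equation}\label{eq:dual}
\langle\mathbf x',\mathbf y\rangle=\sum_k\langle\mathbf v'_k,\mathbf w_k\rangle .
\end{equation}

Products and transposes of local matrices are local, so $\mathbf y$ can be computed in one round:
\begin{enumerate}
\item The relays send $S\mathbf x$ and $B'^TMD\mathbf x$ to the server.
\item The server broadcasts $\mathbf h=CS\mathbf x$ and $\mathbf h'=C'^T(B'^TMD\mathbf x+B'^TMB\mathbf h)$.
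\item Each relay computes its own block of
\begin{equation}\label{eq:y}
\mathbf y=D'^TMD\mathbf x+D'^TMB\mathbf h+S'^T\mathbf h' .
\end{equation}
\end{enumerate}
Each direction carries $q^2(q-1)$ symbols for every uplink or downlink plane. Hence
\[
\bu=\bd=\frac{\kappa_q(q-1)}{b}\Big(\frac1m+\frac1{m'}\Big).
\]

\textbf{Downlink Communication to the Users:} The entries of $\mathbf y$, like those of $\mathbf x'$, are indexed by an owned point $a$, an index $e$ and a slope $s$. The relay holding an entry sends it to the owner $k$ of $a$. This gives $\rd=q/m'$.

Fix $a$ and $e$, and write $y(s)$, $s\in\F_q$, for the corresponding entries. In \eqref{eq:dual}, set all test polynomials to zero except $f'_{a,e}=f$. We get
\begin{equation}\label{eq:dec}
\sum_{s\in\F_q}f(s)y(s)=\sum_{p=1}^{m'}f(\omega_p)\,w_k(t_p,b-1-e)
\qquad\text{whenever }\deg f<m'+g' .
\end{equation}
Suppose at most $g'$ of the $y(s)$ are missing. Choose $f$ equal to $1$ at $\omega_p$ and to $0$ at the other $m'-1$ points $\omega_{p'}$ and at the missing slopes. Then \eqref{eq:dec} gives $w_k(t_p,b-1-e)$. In particular, user $k$ recovers $\mathbf w_k$ when nothing is missing.

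\textbf{Leakage and Loss:} If $\ell$ of the $y(s)$ are missing, then $(\ell-g')^+$ further symbols would allow decoding. So the uncertainty about these $m'$ model symbols is at most $(\ell-g')^+$. For $\ell\sim\mathrm{Bin}(q,\sigma)$ and $g'\ge\sigma q$, the mean of this bound is at most the standard deviation of $\ell$, hence at most $\sqrt q/2$.

Similarly, the values of $f_{a,e}$ at any $g$ slopes are independent of its $m$ data symbols. So $\ell$ values reveal at most $(\ell-g)^+$ symbols. The $KV/m$ polynomials are independent, and their leakages add. We have proved the following theorem.

\begin{theorem}\label{thm:upper}
Consider any finite field and any topology. Let $q$ be a power of the characteristic, and let the integers $m,m',b\ge1$ and $g,g'\ge0$ satisfy \eqref{eq:par}. Then, for a suitable $V$, there is a linear scheme that serves every update matrix with
\[
\ru=\frac qm,\quad \rd=\frac q{m'},\quad
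\bu=\bd\le\frac{\kappa_q(\ru+\rd)}{b},\quad
\lambda_\tau\le\frac{\sqrt q}{2m},\quad \eta_\sigma\le\frac{\sqrt q}{2m'} .
\]
\end{theorem}

\begin{Remark}
Fix the field and a load pair that satisfies \eqref{eq:law} strictly. Then $b$ can be taken proportional to $q$. On a combination network, the largest admissible $q$ gives $\bu,\bd=O(1/\min\{r,\sqrt H\})$. The gain needs large networks. For example, $q=256$, $m=m'=100$, $b=26$ and $g=g'=0$ give $\ru=\rd=2.56$ and $\bu,\bd<0.2$.
\end{Remark}

\begin{Corollary}\label{cor:hu}
Suppose that each user broadcasts its IV to its relays, as in \cite{hu}. Let $q$ be a sufficiently large power of the characteristic with $q\le\min_kr_k$ and $q^2\le H$. Then every linear update can be served with $\bu,\bd=O(\kappa_qq^{-1/3})$ while each user receives exactly $V$ symbols. On well-spread networks, both relay--server loads are therefore $o(K)$.
\end{Corollary}
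\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

This does not conflict with the optimality of \eqref{eq:hu}, because our relays do not recover all IVs. We now return to the model of Section~\ref{sec:model} and give the lower bound.

\begin{theorem}\label{thm:lower}
Consider any topology and any scheme of Section~\ref{sec:model}, linear or not. If
\[
\gamma\triangleq1-(1-\tau-\sigma)\frac{\ru\,\rd}{\ru+\rd}-\mu\ru-\lambda_\tau-\eta_\sigma
\]
is positive, then
\[
\min\{\bu,\bd\}\ge\frac{\gamma^4}{480\,\ru}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

\begin{Remark}\label{rem:known}
The proof uses a single update $\mathbf w_{\pi(j)}=\mathbf v_j$, where $\pi$ is a permutation. A combination network with $H\ge2r$ has a permutation with $\cR_j\cap\cR_{\pi(j)}=\emptyset$ for all $j$, because a regular bipartite graph has a perfect matching. For that update the same proof gives the bound without the term $\mu\ru$, even if the user encoders are designed for it.
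\end{Remark}

\begin{theorem}\label{thm:main}
Fix a finite field, a well-spread sequence of topologies, and $\tau,\sigma\ge0$ with $\tau+\sigma<1$. A pair $(\rho_1,\rho_2)$ is $(\tau,\sigma)$-sufficient if and only if
\[
\frac1{\rho_1}+\frac1{\rho_2}\le1-\tau-\sigma .
\]
Every such pair is attained by linear schemes.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
For linear updates over a fixed finite field, we determined which user loads allow well-spread relay networks to reduce the server traffic to $o(K)$. The condition includes the exact cost of vanishing leakage and vanishing loss. The result is asymptotic. The scheme uses very long IVs, and the user connectivity must be at least the characteristic of the field. We do not know whether the same threshold holds over the reals or with perfect privacy. The exact server load outside the region \eqref{eq:law} also remains open.

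\appendices
\section{Proofs of Lemmas \ref{lem:plane} and \ref{lem:assign}}
\subsection{Proof of Lemma \ref{lem:plane}}\label{app:plane}
\emph{Construction of $u$.} Since $\deg f_{a,e}\le d-b$, the expression
\[
G_a(x,y)=\sum_{e=0}^{b-1}x^{d-b+e}f_{a,e}(y/x)
\]
is a polynomial of degree less than $d$. By the Chinese remainder theorem, some polynomial $u$ has the property that, for every $a\in\F_q^2$, the terms of degree less than $d$ in $u(a+(x,y))$ are $G_a(x,y)$. This implies \eqref{eq:jet}.

The polynomials $(x^q-x)^i(y^q-y)^{d-i}$, $0\le i\le d$, vanish to order $d$ at every $a$. Subtracting multiples of them, we may assume that every monomial $x^iy^j$ of $u$ satisfies
\begin{equation}\label{eq:mono}
\lfloor i/q\rfloor+\lfloor j/q\rfloor\le d-1 .
\end{equation}
Hence $\deg u\le(d-1)q+2(q-1)=dq+q-2$. Choose such a $u$ for each element of a basis of the space of packet lists, and extend linearly.

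\emph{The protocol.} For the line $y=sx+c$, divide with remainder:
\[
u(z,sz+c)=R_{s,c}(z)+(z^q-z)^d\,h_{s,c}(z),\qquad \deg R_{s,c}<dq,\quad\deg h_{s,c}\le q-2 .
\]
By \eqref{eq:jet} with $\omega=s$, the relay on this line knows $u(z,sz+c)$ modulo $(z-a_1)^d$ for every $a_1\in\F_q$. So it knows $R_{s,c}$. It sends the $q-1$ coefficients of $z^{dq-q+1},\dots,z^{dq-1}$ in $R_{s,c}$. The server returns the $q-1$ coefficients of $h_{s,c}$.

It remains to show that the server can compute every $h_{s,c}$. The uploads and the $h_{s,c}$ are linear in the packets. It therefore suffices to show that all $h_{s,c}$ vanish when all uploads vanish. For this we show that $\deg u\ge dq$ forces a nonzero upload.

Let $\deg u=dq+\nu$ with $0\le\nu\le q-2$, and let $\bar u$ be the homogeneous part of that degree. In a monomial $x^iy^j$ of $\bar u$, equality must hold in \eqref{eq:mono}, and the residues of $i$ and $j$ modulo $q$ add up to $q+\nu$. So the residue of $j$ is at least $\nu+1$, and
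\[
\bar u(1,y)=\sum_{j=\nu+1}^{J}y^jP_j(y^q),\qquad J\le q-1,\quad \deg P_j\le d-1,\quad P_J\ne0 .
\]
Since $d\le q$, we can fix $s\in\F_q$ with $P_J(s)\ne0$. Put $E=dq+\nu-J$. Then $dq-q+1\le E\le dq-1$, so the coefficient of $z^E$ is among those uploaded.

Treat $c$ as an indeterminate. Reduction modulo $(z^q-z)^d$ replaces each monomial in $(z,c)$ whose $z$-degree is at least $dq$ by monomials of smaller total degree. Thus the coefficient of $z^E$ in $R_{s,c}$ is a polynomial in $c$ of degree at most $J$. Its coefficient of $c^J$ equals the coefficient of $z^Ec^J$ in $\bar u(z,sz+c)$, which is the coefficient of $c^J$ in
\[
\bar u(1,s+c)=\sum_{j=\nu+1}^{J}(s+c)^jP_j(s+c^q).
\]
As $J<q$, this coefficient is $P_J(s)\ne0$. A nonzero polynomial of degree less than $q$ is nonzero at some $c\in\F_q$. The relay on that line uploads a nonzero symbol, as required.

\subsection{Proof of Lemma \ref{lem:assign}}\label{app:assign}
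Let $\Pi$ be the number of placements. Take $n_1=\kappa_qKn/(mq^2\Pi)$ planes with each placement, which gives the stated number of planes. Fix a placement and a point $a$, with committee $\cQ$. Let each user $k$ with $\cQ\subseteq\cR_k$ own $a$ in
\[
n_1\,\frac{\binom Hq}{\kappa_qK\binom{r_k}q}
\]
of these $n_1$ planes. By the definition of $\kappa_q$, these numbers add up to at most $n_1$. They are integers when $n$ is sufficiently divisible. For fixed $a$, a fraction $\binom{r_k}q/\binom Hq$ of the placements have $\cQ\subseteq\cR_k$. So user $k$ owns $n_1\Pi q^2/(\kappa_qK)=n/m$ points.

The frame $\psi$ of a uniformly chosen slot of user $k$ has the following law. The committee $\cQ$ is a uniform $q$-subset of $\cR_k$, and $\psi$ is uniform among the frames that avoid $\cQ$.

We couple this law with a uniform frame $\phi$. Draw $\cQ$ and $\phi$ independently. Replace the values of $\phi$ that lie in $\cQ$ by distinct relays, drawn uniformly from those outside both $\cQ$ and the image of $\phi$. If $\ell$ values must be replaced, there are $H-q^2+\ell\ge\ell$ candidates. Given $\cQ$, the law of the result is invariant under permutations of $[H]\setminus\cQ$. It is therefore uniform among the frames that avoid $\cQ$. The result differs from $\phi$ at no more than $q$ elements.

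The coupling has rational probabilities $\Pr(\psi,\phi)$ that do not depend on $n$. For sufficiently divisible $n$, match $n\Pr(\psi,\phi)$ slots with frame $\psi$ to indices $t$ with $\phi_t=\phi$, for every pair $(\psi,\phi)$. This uses every slot and every index exactly once.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first treat one sender and one receiver with no common relay. The idea is that information available to a random fraction $x$ of the sender's relays costs $1/x$ to upload. Information hidden from a random fraction $x$ of the receiver's relays costs $1/(1-x)$ to download. With little help from the server, what is unavailable in the first sense must be hidden in the second.

\subsection{An Inequality for One Pair of Users}
Put $\Delta=1-\tau-\sigma$. For integers $L,N\ge1$, let $x_l=\tau+l\Delta/L$ for $0\le l\le L$.

\begin{lemma}\label{lem:pair}
Let $\cR,\cR'\subseteq[H]$ be disjoint. Let $Z=(U_i)_{i\in\cR}$ and $(Y_i)_{i\in\cR'}$ be finite random variables, independent of the labels. Put $\alpha=\sum_i\Ent(U_i)$ and $\alpha'=\sum_i\Ent(Y_i)$. Write
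\[
U(x)=(U_i)_{i\in\cR\cap\cS_x},\quad Y(x)=(Y_i)_{i\in\cR'\cap\cS_x},\quad
\varepsilon(x)=\E\,\I(Z;Y(x)\mid U(x)).
\]
Then, for every $\theta\in[0,1]$,
\begin{align*}
\E\,\I\big(Z;Y(1-\sigma)\mid U(\tau)\big)\le{}&\Delta\Big(1+\frac1L\Big)\big(\theta^2\alpha+(1-\theta)^2\alpha'\big)\\
&+N\sum_{l=0}^L\varepsilon(x_l)+\frac{(L+1)\alpha}{N}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Each information quantity below is computed for fixed random sets and then averaged over those sets. We omit $\E$ and write $Y^*=Y(x_L)$.

\emph{Step 1: auxiliary variables.} To form a \emph{copy at level $x$}, draw a new tuple from the conditional law of $(Y_i)_{i\in\cR'}$ given $Z$, conditionally independently of everything else. Keep its coordinates in a fresh independent set distributed as $\cS_x$.

Let $W_{-1}=U(\tau)$. For $l=0,\dots,L$, take $N$ new copies $\tilde Y_1,\dots,\tilde Y_N$ at level $x_l$. By the chain rule,
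\[
\sum_{s=1}^N\I(Z;\tilde Y_s\mid W_{l-1},\tilde Y_1,\dots,\tilde Y_{s-1})\le\Ent(Z)\le\alpha .
\]
Fix an index $s$ whose averaged term is at most $\alpha/N$, and put $W_l=(W_{l-1},\tilde Y_1,\dots,\tilde Y_{s-1})$.

The variable $W_l$ is conditionally independent of $(Y_i)_{i\in\cR'}$ given $Z$, and it does not involve the labels of $\cR'$. We may therefore replace $\tilde Y_s$ by $Y(x_l)$, which gives
\begin{equation}\label{eq:a}
\I(Z;Y(x_l)\mid W_l)\le\alpha/N .
\end{equation}
Each copy is conditionally independent of the earlier ones given $Z$, so
\[
\I(Z;\tilde Y_t\mid W_{l-1},\tilde Y_1,\dots,\tilde Y_{t-1},U(x_l))\le\I(Z;\tilde Y_t\mid U(x_l))=\varepsilon(x_l).
\]
The equality holds because $\cR$ and $\cR'$ are disjoint, so their labels are independent. Summing over $t<s$ gives
\begin{equation}\label{eq:b}
\I(Z;W_l\mid W_{l-1},U(x_l))\le N\varepsilon(x_l).
\end{equation}

\emph{Step 2: splitting the information into layers.} For $l\in[L]$, define
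\begin{align*}
\delta_l&=\I(Y^*;W_l\mid W_{l-1}),\\
\xi_l&=\I(U(x_l);W_l\mid W_{l-1}),\\
\zeta_l&=\I(Y^*;W_l\mid W_{l-1},Y(x_{l-1})).
\end{align*}
The variable $U(x_l)$ is a function of $Z$, and $Y(x_{l-1})$ is a function of $Y^*$. Data processing, \eqref{eq:b} and \eqref{eq:a} give
\begin{align*}
\xi_l&=\I(Z;W_l\mid W_{l-1})-\I(Z;W_l\mid W_{l-1},U(x_l))\ge\delta_l-N\varepsilon(x_l),\\
\zeta_l&=\delta_l-\I(Y(x_{l-1});W_l\mid W_{l-1})\ge\delta_l-\alpha/N .
\end{align*}
Since $Y^*$ and $W_L$ are conditionally independent given $Z$,
\[
\I(Z;Y^*\mid W_{-1})=\I(Y^*;W_0\mid W_{-1})+\sum_{l=1}^L\delta_l+\I(Z;Y^*\mid W_L).
\]
The first term is at most $N\varepsilon(x_0)$ by data processing and \eqref{eq:b}, because $U(x_0)=W_{-1}$. The last term is at most $\alpha/N$ by \eqref{eq:a}. Hence
\begin{equation}\label{eq:layers}
\I(Z;Y^*\mid U(\tau))\le\sum_{l=1}^L\min\{\xi_l,\zeta_l\}+N\sum_{l=0}^L\varepsilon(x_l)+\frac{(L+1)\alpha}N .
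\end{equation}

\emph{Step 3: the cost of the layers.} If each element is included in a set independently with probability $x$, the mean of a submodular function of that set is concave in $x$. Indeed, its second derivative is a sum of expected mixed differences, each of which is nonpositive.

Let $\Phi_l(x)=\Ent(U(x)\mid W_l)$ for $x\ge\tau$. Given $\cS_\tau$ and the sets used by the copies, the other relays enter $\cS_x$ independently with probability $(x-\tau)/(1-\tau)$. So $\Phi_l$ is concave. As $\Phi_l(\tau)=0$, the ratio $\Phi_l(x)/(x-\tau)$ is nonincreasing. Subadditivity gives $\Phi_0(x)\le(x-\tau)\alpha$. Since $\xi_l=\Phi_{l-1}(x_l)-\Phi_l(x_l)$, telescoping yields
\begin{equation}\label{eq:upcost}
\sum_{l=1}^L\frac{\xi_l}{x_l-\tau}\le\frac{\Phi_0(x_1)}{x_1-\tau}\le\alpha .
\end{equation}

Next let $\Psi_l(x)=\Ent(Y^*\mid W_l)-\Ent(Y(x)\mid W_l)=\Ent(Y^*\mid Y(x),W_l)$ for $x\le x_L$. This function is convex and vanishes at $x_L$, so $\Psi_l(x)/(x_L-x)$ is nonincreasing. Subadditivity gives $\Psi_0(x)\le(x_L-x)\alpha'$. Since $\zeta_l=\Psi_{l-1}(x_{l-1})-\Psi_l(x_{l-1})$, telescoping yields
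\begin{equation}\label{eq:downcost}
\sum_{l=1}^L\frac{\zeta_l}{x_L-x_{l-1}}\le\frac{\Psi_0(x_0)}{x_L-x_0}\le\alpha' .
\end{equation}

For each $l$, the two denominators add up to $\Delta(1+1/L)$. By the Cauchy--Schwarz inequality,
\[
\frac{\theta^2}{x_l-\tau}+\frac{(1-\theta)^2}{x_L-x_{l-1}}\ge\frac1{\Delta(1+1/L)} .
\]
Adding $\theta^2$ times \eqref{eq:upcost} to $(1-\theta)^2$ times \eqref{eq:downcost} gives
\[
\sum_{l=1}^L\min\{\xi_l,\zeta_l\}\le\Delta(1+1/L)\big(\theta^2\alpha+(1-\theta)^2\alpha'\big).
\]
Together with \eqref{eq:layers}, this proves the lemma.
\end{IEEEproof}

\subsection{Summing over the Users}
Choose $\pi$ uniformly among the $K-1$ nontrivial cyclic shifts of $[K]$. Let $O_j=U_{j,\cR_{\pi(j)}}$ be what user $j$ sends to the relays of user $\pi(j)$. A relay $i\in\cR_j$ lies in $\cR_{\pi(j)}$ with probability $(|\cN_i|-1)/(K-1)\le\mu$. The user encoders do not depend on the update, so we can fix a shift with
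\begin{equation}\label{eq:overlap}
\sum_j\Ent(O_j)\le\mu\,\ru KV .
\end{equation}
Consider the update $\mathbf w_{\pi(j)}=\mathbf v_j$. The messages of user $j$ must determine $\mathbf v_j$, so $\ru\ge1$. (Without a server, $O_j$ alone would have to determine $\mathbf v_j$, which gives $\ru\ge1/\mu$. For the permutation in Remark~\ref{rem:known}, every $O_j$ is empty.)

Fix $j$ and put $k=\pi(j)$. Apply Lemma~\ref{lem:pair} with $\cR=\cR_j\setminus\cR_k$, $\cR'=\cR_k$, $U_i=U_{j,i}$ and $Y_i=Y_{k,i}$, conditionally on each value of $(\Theta_k,O_j)$. Average over that value. Denote the tuple $Z$ by $Z_j$, and the averaged quantities by $\alpha_j$, $\alpha_j'$ and $\varepsilon_j$. Then $\sum_j\alpha_j\le\ru KV$ and $\sum_j\alpha'_j\le\rd KV$.

\emph{The error terms.} Fix $\cS$. The messages $Y_{k,\cS}$ are functions of $(X_0,U_\cS)$, and the states are independent. Therefore
\begin{align*}
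\I(Z_j;Y_{k,\cS}\mid U_{j,\cS},O_j,\Theta_k)
&\le\I(\Theta_j;X_0,U_\cS\mid U_{j,\cS},\Theta_k)\\
&=\I(\Theta_j;X_0\mid U_\cS,\Theta_k).
\end{align*}
The states remain independent given $U_\cS$. If $\pi(j)<j$, the last quantity is thus at most $\I(\Theta_j;X_0\mid U_\cS,\Theta_1,\dots,\Theta_{j-1})$. By the chain rule, these terms add up to at most $\Ent(X_0)$. The reverse order handles the users with $\pi(j)>j$.

Put $\beta=\min\{\bu,\bd\}$. Since $X_0$ is a function of $(X_1,\dots,X_H)$, we have $\Ent(X_0)\le\beta KV$. Hence, for every $x$,
\[
\sum_j\varepsilon_j(x)\le2\beta KV .
\]

\emph{The left side.} Put $Y^*=Y_{k,\cS_{1-\sigma}}$. Given $(Z_j,O_j,\Theta_k)$, the variables $\mathbf v_j$ and $Y^*$ are independent. Thus
\begin{align*}
\I(Z_j;Y^*\mid U_{j,\cS_\tau},O_j,\Theta_k)
&\ge\I(\mathbf v_j;Y^*\mid U_{j,\cS_\tau},O_j,\Theta_k)\\
&\ge V-\I(\mathbf v_j;U_{j,\cS_\tau})-\Ent(O_j)-\Ent(\mathbf w_k\mid\Theta_k,Y^*).
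\end{align*}
Averaged over the labels and summed over $j$, this is at least $(1-\lambda_\tau-\mu\ru-\eta_\sigma)KV$.

Take $\theta=\rd/(\ru+\rd)$, so that $\theta^2\ru+(1-\theta)^2\rd=\ru\rd/(\ru+\rd)$. Sum the inequality of Lemma~\ref{lem:pair} over $j$ and divide by $KV$. Since $\gamma>0$ implies $\Delta\ru\rd/(\ru+\rd)<1$, we obtain
\[
\gamma\le\frac1L+\frac{(L+1)\ru}{N}+2(L+1)N\beta .
\]
Choose $L=\lceil3/\gamma\rceil$ and $N=\lceil15\ru/\gamma^2\rceil$. As $\gamma\le1\le\ru$, we have $L+1\le5/\gamma$ and $N\le16\ru/\gamma^2$. The first two terms are each at most $\gamma/3$. Hence $\gamma/3\le160\,\ru\beta/\gamma^3$, which is the theorem.

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:hu}}\label{app:main}
\subsection{Proof of Theorem \ref{thm:main}}
Suppose $1/\rho_1+1/\rho_2\le1-\tau-\sigma$. For a large power $q$ of the characteristic, take
\begin{gather*}
b=\lceil q^{2/3}\rceil,\qquad g=\lceil\tau q\rceil,\qquad g'=\lceil\sigma q\rceil,\\
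m=\lfloor q/\rho_1\rfloor-b-3,\qquad m'=\lfloor q/\rho_2\rfloor-b-3 .
\end{gather*}
Then $m+m'+g+g'+2b\le q-4$. Along a well-spread sequence, let $q\to\infty$ slowly enough that eventually $q^2\le\min_kr_k\le H$ and $\kappa_q\le\kappa+1$. Theorem~\ref{thm:upper} gives $\ru\to\rho_1$, $\rd\to\rho_2$, and $\bu,\bd,\lambda_\tau,\eta_\sigma\to0$.

Conversely, suppose $1/\rho_1+1/\rho_2>1-\tau-\sigma$. Consider schemes with $\limsup\ru\le\rho_1$, $\limsup\rd\le\rho_2$ and $\lambda_\tau,\eta_\sigma\to0$. The function $xy/(x+y)$ increases in both arguments, and $\mu\to0$. Hence
\[
\liminf\gamma\ge1-(1-\tau-\sigma)\frac{\rho_1\rho_2}{\rho_1+\rho_2}>0 .
\]
By Theorem~\ref{thm:lower}, both $\bu$ and $\bd$ stay bounded away from zero.

\subsection{Proof of Corollary \ref{cor:hu}}
Use Theorem~\ref{thm:upper} with $\tau=\sigma=0$, $g=g'=0$, $m=b=\lceil q^{2/3}\rceil$ and $m'=q-3-3b$. The user encoders are then deterministic, so each relay computes its block of $\mathbf x$ from the broadcast IVs. The server loads are $O(\kappa_qq^{-1/3})$.

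It remains to reduce the download to $V$ symbols per user. Fix $\mathcal J\subseteq\F_q$ with $|\mathcal J|=m'$. The values on $\mathcal J$ determine a polynomial of degree less than $m'$. So the left side of \eqref{eq:dec} equals $\sum_{s\in\mathcal J}f(s)\hat y(s)$, where $\hat y(s)$ is $y(s)$ plus a fixed linear combination of the $y(s')$ with $s'\notin\mathcal J$.

For the slopes outside $\mathcal J$, the relays add their entries of $D'^TMD\mathbf x$ to the uplink. The server completes these to $y(s')$ by \eqref{eq:y} and broadcasts them. The relays with slopes in $\mathcal J$ then send $\hat y(s)$ to the user, and the other relays send nothing for this packet. Each user receives exactly $V$ symbols. Each of $\bu$ and $\bd$ grows by $(q-m')/m'=O(q^{-1/3})$. On a well-spread sequence, let $q\to\infty$ slowly as above.

\end{document}
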